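\documentclass[11pt]{scrartcl}

\usepackage{amsmath, amssymb, amsthm, enumerate}
\usepackage[english]{babel}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\Large\textbf{Optimal relaxed portfolio strategies with transaction costs in a class of L\'evy markets}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace*{4mm}

We maximize the growth rate of a portfolio under proportional transaction costs when at most $1/h$ trades per time unit are allowed on average. Christensen and Wittlinger showed that a constant boundary strategy is optimal in the Black--Scholes model. We let the log-price of the stock be an integrable L\'evy process, other than a compound Poisson process, with Merton ratio in $(0,1)$. Under a shape condition on the jump density, we prove that for every $h>0$ exactly one constant boundary strategy is optimal. The condition holds for log-convex densities, and so in the Kou, variance gamma, CGMY, normal inverse Gaussian and Meixner models. If there is a Brownian part, a smooth jump density of any shape may be added, and the conclusion persists for small $h$. An example shows that in this second class it can fail for larger $h$.
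\vspace{.8cm}

Key Words: portfolio optimization; growth rate; L\'evy processes; trading frequency; impulse control; constant boundary strategies; transaction costs\\[2mm]

AMS subject classification: 49N25, 93E20, 91G10, 60G51

\section{Introduction}

Consider an investor who divides the wealth $X$ between a bond and a stock and who maximizes Kelly's criterion \cite{K},
\[\liminf_{T\to\infty}\frac1T\,\E\log X_T .\]
In a frictionless Black--Scholes market, the fraction held in the stock should be kept at the Merton ratio \cite{M}. This requires trading at every instant.

One remedy is to prescribe the trading dates. They may be equidistant, as in \cite{R}, or random and independent of the prices; see \cite{JS} for a recent treatment in L\'evy markets. A second remedy is to charge a fixed fraction of the wealth for each trade, see \cite{MP,IS1,IS2,T}. This leads to constant boundary strategies. They have four parameters $a<\alpha\le\beta<b$: the position is left alone inside $(a,b)$, and is reset to $\alpha$ or $\beta$ when it leaves this interval downwards or upwards.

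Christensen and Wittlinger \cite{CW} proposed a third model. Their relaxed investor pays only proportional costs and chooses the dates freely, but may trade at most $1/h$ times per time unit in the long run. Their main result \cite[Theorem 3.9]{CW} states that a constant boundary strategy is optimal for every $h>0$, provided that the stock is a geometric Brownian motion with Merton ratio in $(0,1)$. They charge a fictitious fee $c$ per trade, solve the penalized problem by an explicit differential equation, and tune $c$ until the trading frequency equals $1/h$.

Less is known when prices jump. The closest work is the thesis of Kochend\"orfer \cite{Ko}, who obtains the optimality of constant boundary strategies under fixed and proportional costs for a diffusion with compound Poisson jumps. In the related cash management problem, control bands for L\'evy processes are studied in \cite{Y} for one-sided jumps and in \cite{LR} through a verification theorem. In discrete time they need not be optimal \cite{N}. Long-run impulse control of L\'evy processes in one direction is treated in \cite{CS}. These works do not constrain the frequency. The constraint asks for more than an optimal band for each fee: if two bands tie, the optimal frequency may jump over the value $1/h$.

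The aim of this paper is to solve the relaxed problem in markets with jumps in both directions, of finite or infinite activity. We assume that the log-price is an integrable L\'evy process, not compound Poisson, with Merton ratio in $(0,1)$. The cost rate $\gamma\in[0,1)$ is arbitrary. We obtain the following results, which to our knowledge are new.
\begin{itemize}
\item[-] If the jump density is regular in the sense of Definition \ref{def:regular}, for instance log-convex on each half-line, then for every $h>0$ exactly one constant boundary strategy is optimal among all relaxed strategies. No Brownian part is needed. The case without jumps contains the theorem of \cite{CW}.
\item[-] If there is a Brownian part, we may add any jump density $j\in C^2$ with $j,j',j''\in L^1$. The same conclusion then holds for all sufficiently small $h$. This covers Merton's jump diffusion.
\item[-] In the second class, there are a market and an $h$ for which no constant boundary strategy is optimal, even though $\gamma=0$.
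\end{itemize}

The Lagrangian scheme is that of \cite{CW}, and the renewal formulas go back to \cite{IS1}. The explicit solution, however, is no longer available. We replace it by a comparison of the value function with its quasi-concave envelope, a device known from elliptic equations \cite{Kor,CoS}. The main obstacle is that the generator is translation invariant in the logarithm of the stock-to-bond ratio, whereas the reward is concave in the risky fraction. Lemma \ref{lem:key} connects the two scales. Jump densities of arbitrary shape are handled by a variant of Scarf's $K$-convexity \cite{Sc,ChS}. Shape conditions such as log-convexity are familiar from the dividend problem, see \cite{L,KRS}.

The paper is organized as follows. Section \ref{sec:merton} describes the market and the assumptions. Section \ref{sec:main} solves the relaxed problem and ends with the main result, Theorem \ref{thm:main}. Section \ref{sec:examples} lists models to which it applies and gives the counterexample. Standard facts on L\'evy processes can be found in \cite{Sa}.

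\section{The Merton problem in a L\'evy market}\label{sec:merton}

The bond has price $1$ and the stock has price $S_t=s_0e^{Y_t}$. Here $Y$ is a L\'evy process with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions, and $\E|Y_1|<\infty$. With $m=\E Y_1$, its generator is
\begin{equation}\label{eq:L}
Lu(x)=mu'(x)+\frac{\sigma^2}2u''(x)+\int\big(u(x+z)-u(x)-zu'(x)\big)\,\nu(dz),
\end{equation}
where $\int (z^2\wedge|z|)\,\nu(dz)<\infty$. We describe a portfolio by the logarithm $x$ of the ratio of its stock and bond positions, and put
\[\varphi(x)=\log(1+e^x),\qquad p(x)=\varphi'(x)=\frac{e^x}{1+e^x}.\]
Thus $p(x)$ is the risky fraction, and $p'=p(1-p)$. Between trades, $x$ has the increments of $Y$.

\subsection{The Merton ratio}

Without frictions, the constant risky fraction $\pi\in[0,1]$ yields the growth rate
\[g(\pi)=m\pi+\frac{\sigma^2}2\pi(1-\pi)+\int\big(\log(1-\pi+\pi e^z)-\pi z\big)\,\nu(dz).\]
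This function is continuous and concave, with $g(0)=0$ and $g(1)=m$. We write $G=g\circ p=L\varphi$. As in \cite{CW}, we assume that the Merton ratio, i.e.\ the maximizer of $g$, lies in $(0,1)$. Precisely,
\begin{equation}\label{eq:M}
V^M:=\max_{[0,1]}g>m^+:=\max(0,m).
\end{equation}
Since $g(\pi)=\lim_{t\downarrow0}t^{-1}\E\log(1-\pi+\pi e^{Y_t})$, this implies that $Y$ is not monotone and, by Jensen's inequality, that $\E e^{Y_1}\in(1,\infty]$.

\subsection{Assumptions on the jumps}

\begin{definition}\label{def:regular}
A L\'evy measure is called regular if it has a density $k_+(z)$ for $z>0$ and $k_-(-z)$ for $z<0$, where $k_\pm$ are nonincreasing and $z\mapsto e^{sz}k_\pm(z)$ is quasi-convex on $(0,\infty)$ for every $s\in(0,1)$.
\end{definition}

This holds if each of $k_+,k_-$ is either log-convex or such that $e^zk_\pm(z)$ is nonincreasing. In particular, $k_\pm=0$ is allowed.

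Throughout Section \ref{sec:main} we assume that \eqref{eq:M} holds, that $Y$ is not a compound Poisson process (without drift), and that we are in one of the following cases.
\begin{enumerate}[(I)]
\item $\nu$ is regular.
\item $\sigma>0$ and $\nu(dz)=\nu_0(dz)+j(z)dz$, where $\nu_0$ is regular, $0\le j\in C^2(\R)$ and $j,j',j''\in L^1$.
\end{enumerate}
In case (I) we put $\nu_0=\nu$ and $j=0$. We split $L=L^0+L^1$ with $L^1u(x)=\int(u(x+z)-u(x))j(z)dz$. Then $L^0$ is of the form \eqref{eq:L} with parameters $(m_0,\sigma,\nu_0)$. Finally, let
\[\theta=\int j(z)dz,\qquad \Sigma=\sigma^2+\int(1-e^{-|z|})^2\,\nu_0(dz)>0 .\]

\section{The optimal relaxed investor in a market with jumps}\label{sec:main}

A strategy $K=(\tau_n,\xi_n)_{n\ge1}$ consists of stopping times $\tau_n\nearrow\infty$, strictly increasing while finite, and real $\mathcal F_{\tau_n}$-measurable targets $\xi_n$. Let $\tau_0=0$, and fix an arbitrary initial state $Z_0=\xi_0$. The controlled process is $Z_t=\xi_n+Y_t-Y_{\tau_n}$ for $\tau_n<t\le\tau_{n+1}$. With $N_T=|\{n\ge1:\tau_n\le T\}|$, the growth rate and the trading frequency are
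\[r_K=\liminf_{T\to\infty}\frac1T\E\log X_T,\qquad f_K=\limsup_{T\to\infty}\frac1T\E N_T .\]
The problem of the relaxed investor is
\begin{equation}\label{eq:value}
V^o(h)=\sup\{r_K:\ f_K\le1/h\}.
\end{equation}

The fraction $\gamma\in[0,1)$ of the traded volume is paid from the bond. Put
\[\kappa_\pm=\log(1\pm\gamma),\quad\kappa=\kappa_+-\kappa_-,\quad\varphi_\pm=\varphi(\cdot+\kappa_\pm),\quad p_\pm=\varphi_\pm',\quad\psi_\pm=\varphi_\pm-\varphi .\]
A purchase preserves the value of the portfolio at the ask price, and a sale preserves its value at the bid price. Hence a trade from $x$ to $y$ changes $\log X$ by
\[\Gamma(x,y)=\min_\pm\big(\psi_\pm(x)-\psi_\pm(y)\big)\in[-\kappa,0].\]
The minimum is attained by $+$ if $y\ge x$ and by $-$ if $y\le x$, because $\psi_+$ is nondecreasing and $\psi_-$ is nonincreasing. This is the cost function of \cite{CW}. If $f_K<\infty$, It\^o's formula gives
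\begin{equation}\label{eq:repr}
\E\log X_T=\log X_0+\E\Big(\int_0^TG(Z_t)dt+\sum_{n\ge1:\,\tau_n\le T}\Gamma(Z_{\tau_n},\xi_n)\Big).
\end{equation}
The stochastic integrals are martingales here, since $\varphi$ is Lipschitz.

Our proofs work for all $\kappa_-\le0\le\kappa_+$. In this generality we may exchange the roles of the two assets, replacing $(Y,x,\kappa_\pm)$ by $(-Y,-x,-\kappa_\mp)$. This \emph{reflection} interchanges purchases and sales, subtracts $m$ from all growth rates, and preserves our assumptions.

\subsection{Constant boundary strategies}

Let $a<\alpha\le\beta<b$ be real numbers; the corresponding risky fractions are their images under $p$. The constant boundary strategy trades to $\alpha$ whenever $Z\le a$ and to $\beta$ whenever $Z\ge b$. To describe one cycle, let $Z=x+Y$ under $\Pp_x$, let $\tau$ be the exit time from $(a,b)$, and let $\xi\in\{\alpha,\beta\}$ be the next target. Since $Y\not\equiv0$, we have $0<\E_x\tau<\infty$ for $x\in(a,b)$. For $y>0$, let $T^\pm(y)=\inf\{t:\pm Y_t\ge y\}$.

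\begin{proposition}\label{prop:renewal}
Let $K$ be a constant boundary strategy.
\begin{enumerate}[(i)]
\item For $x\in(a,b)$ and $\delta>0$, both $\Pp_x(a-\delta<Z_\tau\le a)$ and $\Pp_x(b\le Z_\tau<b+\delta)$ are positive.
\item Define $\rho_1,\rho_2>0$ by $\rho_1+\rho_2=1$ and $\rho_1\Pp_\alpha(Z_\tau\ge b)=\rho_2\Pp_\beta(Z_\tau\le a)$, and let $\E_\rho=\rho_1\E_\alpha+\rho_2\E_\beta$. For every initial state,
\[f_K=\frac1{\E_\rho\tau},\qquad r_K=f_K\,\E_\rho\Big(\int_0^\tau G(Z_t)dt+\Gamma(Z_\tau,\xi)\Big).\]
\item $f_K$ is continuous in $(a,\alpha,\beta,b)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Remove from $Y$ the negative jumps of size at least $\delta$. The resulting process still fails to be nondecreasing: in case (II) we have $\sigma>0$, and in case (I) either nothing is removed or small negative jumps remain. With positive probability it enters $(-\infty,0)$ before $[b-x,\infty)$, for otherwise the strong Markov property would keep it nonnegative forever. So, for some $\eta>0$, it reaches $(-\infty,-\eta]$ before $[b-x,\infty)$ with positive probability. By iteration, it leaves $(a-x,b-x)$ downwards before some fixed time with positive probability. Independently, no removed jump occurs before that time with positive probability. The second claim follows by reflection.

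(ii) The types of the successive trades form an irreducible two-state Markov chain with invariant law $\rho$, and the process regenerates at each purchase. Apply the renewal reward theorem and \eqref{eq:repr}.

(iii) We claim that $T^+$ is a.s.\ continuous at each fixed $y>0$. Left continuity follows from the quasi-left-continuity of $Y$. If $Y$ enters $(0,\infty)$ immediately, right continuity follows from the strong Markov property. Otherwise the ascending ladder times are discrete, so the passage happens by a jump. As $\nu$ has no atoms, the compensation formula shows that a.s.\ no jump lands at $y$. This proves the claim, and $T^-$ is treated alike. Thus the exit time and the exit side are a.s.\ continuous in the parameters, and dominated convergence applies to the formula in (ii).
\end{proof}

\subsection{Verification Theorem}

The following is a version of \cite[Theorem 3.3]{CW} without smoothness assumptions. For bounded $v$ we read $Lv$ as a distribution. This makes sense because the adjoint $L^*$ maps test functions into $L^1$. On open sets where $v$ is smooth, $Lv$ is given by \eqref{eq:L}.

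\begin{theorem}\label{thm:ver}
Let $v$ be bounded and Lipschitz, $\lambda\in\R$ and $c\ge0$. Assume that
\begin{equation}\label{eq:super}
Lv+G\le\lambda\quad\text{and}\quad v(y)-v(x)+\Gamma(x,y)\le c\ \text{ for all }x,y.
\end{equation}
\begin{enumerate}[(a)]
\item Every strategy with $f_K<\infty$ satisfies $r_K\le\lambda+cf_K$.
\item A constant boundary strategy attains equality if and only if, for $x\in\{\alpha,\beta\}$,
\begin{gather}
\E_x\Big(v(Z_\tau)+\int_0^\tau(G(Z_t)-\lambda)dt\Big)=v(x),\label{eq:wait}\\
v(\xi)-v(Z_\tau)+\Gamma(Z_\tau,\xi)=c\qquad\Pp_x\text{-a.s.}\label{eq:trade}
\end{gather}
\item Condition \eqref{eq:wait} holds if $Lv+G=\lambda$ on $(a,b)$. It fails if $Lv+G-\lambda$ is a strictly negative continuous function on some nonempty open subinterval of $(a,b)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The operator $L$ commutes with mollification, and the mollifications of $v$ and $G$ converge uniformly. So Dynkin's formula shows that $v(x+Y_t)+\int_0^t(G(x+Y_s)-\lambda)ds$ is a supermartingale. Apply this between consecutive trades and sum up, which is legitimate as $\E N_T<\infty$. With \eqref{eq:repr} we obtain
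\[\E\log X_T\le\log X_0+2\|v\|_\infty+\lambda T+c\,\E N_T,\]
and (a) follows.

In both \eqref{eq:wait} and \eqref{eq:trade} the inequality ``$\le$'' always holds. By Proposition \ref{prop:renewal}(ii), the $\rho$-average of the sum of the two expected deficits is $(\lambda+cf_K-r_K)/f_K$. This gives (b).

If $Lv+G=\lambda$ on $(a,b)$, mollification gives \eqref{eq:wait} for the exit time from $(a+\delta,b-\delta)$. We let $\delta\downarrow0$ and use quasi-left-continuity. In the second situation of (c), there is a continuous $\chi\ge0$, $\chi\not\equiv0$, with compact support in $(a,b)$ and $Lv+G+\chi\le\lambda$. The deficit in \eqref{eq:wait} is then at least $\E_x\int_0^\tau\chi(Z_t)dt$. By Proposition \ref{prop:renewal}(i), applied to a smaller interval, $Z$ visits $\{\chi>0\}$ before $\tau$ with positive probability. By right continuity the expectation is positive.
\end{proof}

\subsection{Concavity in the risky fraction}

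The regularity of $\nu_0$ enters mainly through the next lemma. It says that the concavity of $g$ survives certain modifications of $\varphi$ outside an interval.

\begin{lemma}\label{lem:key}
Let $-\infty\le x_1<x_2\le\infty$, and let $W$ be Lipschitz on $\R$. Assume that, almost everywhere,
\[p\le W'\le p(x_1)\text{ on }(-\infty,x_1),\quad W'=p\text{ on }(x_1,x_2),\quad p(x_2)\le W'\le p\text{ on }(x_2,\infty).\]
Then $L^0W+\frac12\Sigma p^2$ is a concave function of $p(x)$ for $x\in(x_1,x_2)$.
\end{lemma}

\begin{proof}
The local part of $L^0W$ is $m_0p+\frac12\sigma^2p(1-p)$, which accounts for the term $\sigma^2$ in $\Sigma$. Replacing $W(x)$ by $W(-x)+x$ turns negative jumps into positive ones. So it suffices to treat
\[F(x)=\int_0^\infty\big(W(x+z)-W(x)-zp(x)\big)k(z)dz,\qquad k=k_+ .\]
Let $u$ be a version of $W'$ that satisfies the assumptions everywhere, and let
\[\Phi(r,\pi)=\frac{r-\pi}{\pi(1-\pi)}=\frac r\pi-\frac{1-r}{1-\pi}.\]
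By Fubini's theorem, $F$ is locally absolutely continuous on $(x_1,x_2)$, and its derivative with respect to $p(x)$ is
\[I_u(x)=\int_0^\infty\big(\Phi(u(x+z),p(x))-z\big)k(z)dz .\]
Fix $x<x'=x+\delta$ in $(x_1,x_2)$, and put $\pi=p(x)$, $\pi'=p(x')$ and $\Delta(u)=I_u(x')-I_u(x)$. We have to show that
\begin{equation}\label{eq:Delta}
\Delta(u)\le-(\pi'-\pi)\int_0^\infty(1-e^{-z})^2k(z)dz .
\end{equation}

We first find the worst $u$. The values of $u$ on $(x_2,\infty)$ enter $\Delta(u)$ through $\int_{x_2}^\infty u(y)q(y)dy$, where
\[q(y)=\frac{k(y-x')}{p'(x')}-\frac{k(y-x)}{p'(x)}.\]
Since $|(\log p')'|<1$, we have $p'(x')=e^{s\delta}p'(x)$ with $|s|<1$. Let $k_s(z)=e^{sz}k(z)$. With $z=y-x'$, the sign of $q(y)$ is that of $k_s(z)-k_s(z+\delta)$. The function $k_s$ is quasi-convex, also for $s\le0$. Therefore $k_s(z)<k_s(z+\delta)$ implies $k_s(z')\le k_s(z'+\delta)$ for all $z'>z$. So there is $y_0\in[x_2,\infty]$ with $q\ge0$ on $(x_2,y_0)$ and $q\le0$ on $(y_0,\infty)$. It follows that $\Delta(u)\le\Delta(u^*)$, where
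\[u^*=p\ \text{ on }(x_1,y_0),\qquad u^*=p(x_2)\ \text{ on }[y_0,\infty).\]

For $u^*$ we compare the integrands for each $z$. If $x+z<y_0$, then $u^*(x+z)=p(x+z)$ and $u^*(x'+z)\le p(x'+z)$. Hence
\begin{align*}
\Phi(u^*(x'+z),\pi')-\Phi(u^*(x+z),\pi)&\le\frac{e^z-1}{1+\pi'(e^z-1)}-\frac{e^z-1}{1+\pi(e^z-1)}\\
&\le-(\pi'-\pi)(1-e^{-z})^2 .
\end{align*}
If $x+z\ge y_0$, both values of $u^*$ equal $p(x_2)$. The same bound then holds because $\partial_\pi\Phi(r,\pi)\le-1$ for $r\in[0,1]$. This proves \eqref{eq:Delta}.
\end{proof}

For a bounded function $v$ we always write
\[U=v+\varphi,\qquad H_\pm=U-\varphi_\pm=v-\psi_\pm,\qquad Mv(x)=\sup_y\big(v(y)+\Gamma(x,y)\big).\]
Then $LU=Lv+G$, the difference $H_--H_+$ is nondecreasing, and
\begin{equation}\label{eq:Mv}
Mv(x)-v(x)=\max\Big\{\sup_{y\ge x}H_+(y)-H_+(x),\ \sup_{y\le x}H_-(y)-H_-(x)\Big\}.
\end{equation}

Let $\mathcal P$ be the set of functions $W$ such that $W-\varphi$ is bounded and
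\[(y_0,y_1)\mapsto y_0\exp W(\log(y_1/y_0))\]
is concave on $(0,\infty)^2$. This is concavity in the two positions, cf.\ \cite{JS}. A positive homogeneous function of degree one is concave if and only if its logarithm is. So $\mathcal P$ is closed under translations and under mixtures that keep $W-\varphi$ bounded. At each point, $W\in\mathcal P$ is touched by a majorant of the form $\varphi(\cdot+s)+\mathrm{const}$, which we call a \emph{majorant with price $s$}. We have
\begin{equation}\label{eq:logaffine}
\varphi(\cdot+s)-\varphi_+=\log\big(1-p_++e^{s-\kappa_+}p_+\big).
\end{equation}
Hence $W$ is $1$-Lipschitz, and $W-\varphi_+$ is a concave function of $p_+$.

For $c>0$, let $\mathcal C_c$ be the set of bounded $v$ such that
\[U\text{ is convex}\qquad\text{and}\qquad W-c\le U\le W\ \text{ for some }W\in\mathcal P.\]
For such $v$ we have $0\le U'\le1$. Thus $v$ and $H_\pm$ are $1$-Lipschitz and extend continuously to $[-\infty,\infty]$. By the Arzel\`a--Ascoli theorem, $\mathcal C_c$ is closed under bounded, locally uniform convergence.

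\begin{lemma}\label{lem:class}
Let $v\in\mathcal C_c$.
\begin{enumerate}[(i)]
\item $\max(v,Mv-c)\in\mathcal C_c$.
\item Let $J(x)=\int(U(x+z)-\varphi_+(x))j(z)dz$, so that $L^1U=J-\theta H_+$. For $R>0$, let
\[C_R=\frac{\|j'\|_1+\|j''\|_1}{p'(R+1+\kappa)^2}.\]
Then $J-\frac12cC_Rp_+^2$ is a concave function of $p_+(x)$ for $|x|\le R+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Parametrize the purchases from $x$ by $d=\varphi_+(y)-\varphi_+(x)\ge0$. Then $y=\log(e^{x+d}+(e^d-1)e^{-\kappa_+})$ is convex in $x$. As $U$ is convex and nondecreasing, so is $\varphi(x)+v(y)+\Gamma(x,y)=U(y)-d$. Sales are handled by reflection. Hence $Mv+\varphi$ is convex, and so is $U^\sharp=\max(v,Mv-c)+\varphi$.

A majorant of $U$ with price in $[\kappa_-,\kappa_+]$ also dominates $Mv+\varphi$, and hence $U^\sharp$. The infimum $W^\sharp$ of these majorants belongs to $\mathcal P$. It remains to show that $W^\sharp(x)\le U^\sharp(x)+c$ for each $x$.

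If $\sup_{y\ge x}H_+(y)=\sup H_+$, then $W^\sharp(x)\le\varphi_+(x)+\sup H_+\le Mv(x)+\varphi(x)$, which suffices. The case $\sup_{y\le x}H_-(y)=\sup H_-$ is symmetric. In the remaining case, take a majorant $\ell$ of $U$ with some price $s$ and $\ell(x)\le U(x)+c$. If $s>\kappa_+$, then $\ell-\varphi_+$ is increasing, so
\[\sup H_+=\sup_{y\le x}H_+(y)\le\ell(x)-\varphi_+(x).\]
This gives $W^\sharp(x)\le\ell(x)$. The same inequality holds by symmetry if $s<\kappa_-$, and by definition if $s\in[\kappa_-,\kappa_+]$.

(ii) With $W\in\mathcal P$ in place of $U$, the function $J$ is concave in $p_+$. The error $D(x)=\int(U-W)(x+z)j(z)dz$ satisfies $|D'|\le c\|j'\|_1$ and $|D''|\le c\|j''\|_1$. Its second derivative with respect to $p_+$ is $(D''-(1-2p_+)D')/(p_+')^2\le cC_R$.
\end{proof}

\subsection{Existence and uniqueness of a solution}

For $c>0$ we consider the penalized problem
\begin{equation}\label{eq:Lambda}
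\Lambda(c)=\sup\{r_K-cf_K:\ f_K<\infty\}.
\end{equation}
The function $\Lambda$ is finite, convex, nonincreasing and at most $V^M$.

\begin{lemma}
There is $\bar c\in(0,\infty]$ such that $\Lambda(c)>m^+$ if and only if $c<\bar c$.
\end{lemma}

\begin{proof}
We need one strategy with $f_K<\infty$ and $r_K>m^+$. By reflection, let $m\le0$. Choose $t$ with $\E e^{Y_t}>e^\kappa$, and trade to $y$ at the times $t,2t,\dots$. The expected gain per period is at least $\E\varphi_-(y+Y_t)-\varphi_+(y)$. Divide by $e^y$ and let $y\to-\infty$. By Fatou's lemma, the lower limit is at least $e^{\kappa_-}\E e^{Y_t}-e^{\kappa_+}>0$.
\end{proof}

We first solve a discounted problem for a bounded generator. For $n\ge1$, let
\begin{gather*}
d_n=m_0-\int_0^\infty z\big(k_+(z+\tfrac1n)-k_-(z+\tfrac1n)\big)dz,\\
k^n_\pm(z)=k_\pm(z+\tfrac1n)+\Big(\frac{\sigma^2n^2}4+n\max(\pm d_n,0)\Big)ne^{-nz}.
\end{gather*}
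Put $L_n^0u(x)=\sum_\pm\int_0^\infty(u(x\pm z)-u(x))k_\pm^n(z)dz$, $L_n=L_n^0+L^1$ and $G_n=L_n\varphi$. The jump measure of $L_n^0$ is finite, has first moment $m_0$, and is a sum of two regular measures. By linearity, Lemma \ref{lem:key} holds for $L_n^0$, with the corresponding constant $\Sigma_n$.

We have $|d_n|/n\le|m_0|/n+\int(z^2\wedge\frac{|z|}n)\,\nu_0(dz)\to0$. So the second moment of the exponential part tends to $\sigma^2$, and its third absolute moment tends to $0$. Moreover $k_\pm(\cdot+\frac1n)\uparrow k_\pm$ a.e. By Taylor's formula, $L_nu\to Lu$ uniformly if $u',u'',u'''$ are bounded, and $L_n^*\chi\to L^*\chi$ in $L^1$ for test functions $\chi$. Likewise $\Sigma_n\to\Sigma$.

\begin{lemma}\label{lem:discount}
For $c>0$ there are $v_n\in\mathcal C_c$ with
\begin{equation}\label{eq:qvi}
\max\big\{L_nv_n+G_n-v_n/n,\ Mv_n-c-v_n\big\}=0 .
\end{equation}
Along a subsequence, $v_n-v_n(0)\to v\in\mathcal C_c$ boundedly and locally uniformly, and $v_n/n$ converges uniformly to a constant $\lambda$. The limit satisfies \eqref{eq:super}.

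Furthermore, for each $c_1\in(0,\bar c)$ there is $R>0$ with the following property. If $c\le c_1$ and $n$ is a large member of the subsequence, then the functions $H_\pm$ of $v_n$ satisfy
\begin{equation}\label{eq:loc}
\{H_\pm>\sup H_\pm-c\}\subset[-R,R].
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu_n$ be the jump measure of $L_n$, and let
\[Qv=\frac{\int v(\cdot+z)\,\nu_n(dz)+G_n}{\nu_n(\R)+1/n}.\]
Then $Qv+\varphi$ is a mixture of $\varphi$ and of translates of $U$, so $Q$ preserves $\mathcal C_c$. By Lemma \ref{lem:class}(i), the map $v\mapsto\max(Qv,MQv-c)$ is a contraction of the complete set $\{v\in\mathcal C_c:\|v\|_\infty\le n\|G_n\|_\infty\}$. Let $v_n$ be its fixed point. From $\Gamma(x,z)\ge\Gamma(x,y)+\Gamma(y,z)$ and $\Gamma(x,x)=0$ we get $M^2=M$. Hence $Mv_n=MQv_n$, and \eqref{eq:qvi} follows.

The oscillation of $v_n$ is at most $c+\kappa$, so the subsequence exists. Passing to the limit against test functions gives \eqref{eq:super}. By Theorem \ref{thm:ver}(a), $\lambda\ge\Lambda(c)$.

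Now let $4\eta=\Lambda(c_1)-m^+$. Choose $R_0$ such that $G(y+\kappa_\pm)\le m^++\eta$ for $|y|\ge R_0$. Choose a test function $\chi$ with $0\le\chi\le\chi(0)=c_1+2\kappa+1$ and $\|L\chi\|_\infty<\eta$; a sufficiently wide dilation of a fixed bump will do. Let its support lie in $[-R_1,R_1]$, and put $R=R_0+R_1$. For large $n$ we have
\[v_n/n>m^++3\eta,\qquad\|L_n\chi\|_\infty<\eta,\qquad\|G_n-G\|_\infty<\eta .\]
Suppose that $H_+(x)>\sup H_+-c$. As $\chi(0)$ exceeds the oscillation of $H_+$, the function $H_++\chi(\cdot-x)$ has a maximizer $y$ with $|y-x|\le R_1$, and $H_+(y)\ge H_+(x)$. Since $Mv_n\le\psi_++\sup H_+$, we get $v_n(y)>Mv_n(y)-c$. So \eqref{eq:qvi} yields
\[m^++3\eta<L_nH_+(y)+G_n(y+\kappa_+)<2\eta+G(y+\kappa_+).\]
Hence $|y|<R_0$ and $|x|\le R$. The proof for $H_-$ is the same.
\end{proof}

We call $c_1\in(0,\bar c)$ \emph{admissible} if $R$ can be chosen so that
\begin{equation}\label{eq:small}
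c_1C_R<\Sigma .
\end{equation}
Let $c^*$ be the supremum of the admissible values. In case (I) we have $C_R=0$, and so $c^*=\bar c$. In case (II) we have $c^*>0$, because $R$ remains valid when $c_1$ is decreased. We now fix an admissible $c_1$ together with such an $R$.

\begin{lemma}\label{lem:unimodal}
Let $0<c\le c_1$. For large $n$ in the subsequence, the functions $H_\pm$ of $v_n$ are quasi-concave.
\end{lemma}

\begin{proof}
Let $n$ be so large that \eqref{eq:loc} holds and $c_1C_R<\Sigma_n$. By reflection we only consider $H=H_+$. Its quasi-concave envelope is
\[\widetilde H(x)=\min\Big\{\sup_{y\le x}H(y),\ \sup_{y\ge x}H(y)\Big\}.\]
Suppose that $\widetilde H\ne H$. The difference $\widetilde H-H$ vanishes at $\pm\infty$, so it has a positive maximum at some $x_0\in\R$. Let $x_1$ maximize $H$ on $[-\infty,x_0]$, and let $x_2$ maximize $H$ on $[x_0,\infty]$. Then
\[\ell:=\widetilde H(x_0)=\min\{H(x_1),H(x_2)\}>H(x_0),\qquad\widetilde H(x_i)=H(x_i)\quad(i=1,2).\]

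\emph{Step 1: $x_1$ and $x_2$ lie in $[-R,R]$, and $v_n>Mv_n-c$ there.} We use \eqref{eq:Mv}. From $H(x_1)>H(x_0)\ge H(x_2)-c$ we get $H(x_1)>\sup H-c$. This gives both claims for $x_1$, as in the previous proof.

Next, $H_--H$ is nondecreasing. So $H_-(y)\le H_-(x_2)$ for $y\in[x_0,x_2]$, and $H_-(y)\le H_-(x_0)+c<H_-(x_2)+c$ for $y\le x_0$. Thus
\[\sup_{y\le x_2}H_-(y)<H_-(x_2)+c .\]
As the maximizers of $H_-$ lie in $[-R,R]$, this and \eqref{eq:loc} exclude $x_2>R$. Together with $\sup_{y\ge x_2}H(y)=H(x_2)$, it also gives $v_n(x_2)>Mv_n(x_2)-c$.

\emph{Step 2: comparison with the envelope.} Let $J$ belong to $v_n$ as in Lemma \ref{lem:class}(ii). For bounded $w$, put
\[Aw=L_n^0(w+\varphi_+)+J-\psi_+/n-(\theta+1/n)\ell .\]
By \eqref{eq:qvi}, $AH\le(\theta+1/n)(H-\ell)$, with equality at $x_1$ and $x_2$. The function $\widetilde H-H$ is minimal at $x_1,x_2$ and maximal at $x_0$. Therefore
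\begin{equation}\label{eq:three}
A\widetilde H(x_1)\ge0,\qquad A\widetilde H(x_2)\ge0,\qquad A\widetilde H(x_0)<0 .
\end{equation}

\emph{Step 3: the part below $\ell$.} Split $\widetilde H=\widehat H+B$, where $\widehat H=\min(\widetilde H,\ell)$ and $B=(\widetilde H-\ell)^+$. The function $\widehat H$ equals $\ell$ on $[x_1,x_2]$, is nondecreasing to the left of this interval, and is nonincreasing to the right of it. Almost everywhere, the derivative of $\widehat H+\varphi_+$ is either $p_+$ or $U'$. Since $x_1,x_2$ are local maxima of $H$ and $U$ is convex, we have $U'(x_i)=p_+(x_i)$. Hence $U'\le p_+(x_1)$ to the left of $x_1$, and $U'\ge p_+(x_2)$ to the right of $x_2$.

So Lemma \ref{lem:key}, translated by $\kappa_+$, applies to $\widehat H+\varphi_+$. Also, $-\psi_+$ is concave in $p_+$ by \eqref{eq:logaffine}. With Lemma \ref{lem:class}(ii) we conclude that the continuous function $F=A\widehat H$ is concave in $p_+$ on $[x_1,x_2]$.

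\emph{Step 4: the part above $\ell$.} We have $A\widetilde H=F+L_n^0B$. Suppose that $H(x_1)\le H(x_2)$. Then $B$ vanishes on $(-\infty,x_0]$ and is maximal at $x_2$. For $x\le x_0$ we have $L_n^0B(x)=\int_{x_0}^\infty B(y)k_+^n(y-x)dy$, and $k_+^n$ is nonincreasing. Therefore
\[L_n^0B(x_2)\le0\le L_n^0B(x_1)\le L_n^0B(x_0).\]
If $H(x_1)>H(x_2)$, the same holds with $x_1$ and $x_2$ interchanged, by the monotonicity of $k_-^n$. In both cases \eqref{eq:three} gives $F(x_i)\ge-L_n^0B(x_0)>F(x_0)$ for $i=1,2$. This contradicts Step 3.
\end{proof}

For $c\in[0,c_1]$, a \emph{solution} consists of $v\in\mathcal C_{c_1}$, $\lambda\in\R$ and $-R\le a\le\alpha\le\beta\le b\le R$ with the following properties.
\begin{enumerate}[(S1)]
\item $LU\le\lambda$ on $\R$, with equality on $(a,b)$.
\item $H_+$ is quasi-concave, is maximal at $\alpha$, and equals $H_+(\alpha)-c$ on $(-\infty,a]$.
\item $H_-$ is quasi-concave, is maximal at $\beta$, and equals $H_-(\beta)-c$ on $[b,\infty)$.
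\end{enumerate}
By \eqref{eq:Mv}, a solution satisfies \eqref{eq:super}. Since $H_\pm$ are $1$-Lipschitz, we have $\alpha-a\ge c$ and $b-\beta\ge c$.

\begin{lemma}\label{lem:strict}
Consider a solution for $c\in[0,c_1]$.
\begin{enumerate}[(i)]
\item If $c=0$, then $a=\alpha$ and $\beta=b$. If $c>0$, then $\alpha$ and $\beta$ are the only maximizers of $H_+$ and $H_-$, respectively.
\item If $c>0$, then $H_+>H_+(\alpha)-c$ on $(a,\alpha]$ and $H_->H_-(\beta)-c$ on $[\beta,b)$. Moreover, $LU-\lambda$ is a strictly negative continuous function on $(a-1,a)$ and on $(b,b+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By reflection we only treat $H_+$.

(i) If the claim fails, $H_+$ equals its maximum on a nondegenerate interval $[x_1,x_2]\subset(a,b)$. By (S2) and convexity, $U$ satisfies the translated assumptions of Lemma \ref{lem:key}. By Lemma \ref{lem:class}(ii) and \eqref{eq:small}, $LU=L^0U+J-\theta H_+$ is strictly concave in $p_+$ on $(x_1,x_2)$. This contradicts $LU=\lambda$.

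(ii) Let $\ell=H_+(\alpha)-c$, $B=(H_+-\ell)^+$ and $\bar a=\inf\{B>0\}\in[a,\alpha)$. The function $\widehat H=\min(H_+,\ell)$ equals $\ell$ on $(-\infty,\alpha+c)$. On this half-line,
\[LU=F+L^0B-\theta B,\qquad\text{where}\quad F=L^0(\widehat H+\varphi_+)+J-\theta\ell\]
is continuous. As in Step 3 above, Lemma \ref{lem:key} applies to $\widehat H+\varphi_+$ on $(-\infty,\alpha)$. So $F$ is strictly concave in $p_+$ on $[a-1,\alpha]$.

The function $B$ is quasi-concave and maximal at $\alpha$. Its mollifications therefore have maximizers tending to $\alpha$, and $L^0$ of a smooth function is nonpositive at a maximizer. Since $L^0B=\lambda-F+\theta B$ near $\alpha$, we obtain $F(\alpha)\ge\lambda$.

For $x<\bar a$, the function $L^0B(x)=\int_{\bar a}^\infty B(y)k_+(y-x)dy$ is continuous, nonnegative and nondecreasing. Thus $F\le\lambda\le F(\alpha)$ on $(a-1,\bar a)$. By strict concavity, $F$ is strictly increasing there, and so is $LU$. In view of (S1), this forces $\bar a=a$ and $LU<\lambda$ on $(a-1,a)$.
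\end{proof}

\begin{proposition}\label{prop:fee}
For every $c\in(0,c^*)$, exactly one constant boundary strategy $K_c$ attains the supremum in \eqref{eq:Lambda}. Its parameters $(a_c,\alpha_c,\beta_c,b_c)$ are continuous in $c$.
\end{proposition}

\begin{proof}
Take an admissible $c_1>c$. For the functions $H_\pm$ of $v_n$, let $\alpha_n$ be the smallest maximizer of $H_+$ and $\beta_n$ the largest maximizer of $H_-$. Then $\alpha_n\le\beta_n$, because $H_--H_+$ is nondecreasing. Let
\[a_n=\inf\{H_+>H_+(\alpha_n)-c\},\qquad b_n=\sup\{H_->H_-(\beta_n)-c\}.\]
All four points lie in $[-R,R]$ by \eqref{eq:loc}. By Lemma \ref{lem:unimodal}, \eqref{eq:Mv} and \eqref{eq:qvi}, they satisfy (S2) and (S3), and $L_nv_n+G_n=v_n/n$ on $(a_n,b_n)$. A further subsequence converges to a solution for $c$. By Theorem \ref{thm:ver}, $\lambda=\Lambda(c)$, and the strategy $K_c$ with the limiting parameters $(a,\alpha,\beta,b)$ attains this value.

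Let $(a',\alpha',\beta',b')$ be any optimal quadruple, with exit time $\tau'$. By \eqref{eq:trade}, $H_+(\alpha')-H_+(Z_{\tau'})=c$ a.s.\ on the event $\{Z_{\tau'}\le a'\}$, which has positive probability. By (S2) and Lemma \ref{lem:strict}, this forces $\alpha'=\alpha$ and $Z_{\tau'}\le a$ on that event. Proposition \ref{prop:renewal}(i) now gives $a'\le a$. If $a'<a$, then \eqref{eq:wait} fails by Lemma \ref{lem:strict}(ii) and Theorem \ref{thm:ver}(c). So $a'=a$, and by reflection $\beta'=\beta$ and $b'=b$.

Finally, take fees in $(0,c_1]$ that converge to some $c\in[0,c_1]$, and solutions for them with $v(0)=0$. The functions are uniformly bounded and $1$-Lipschitz, and the numbers are bounded. So a subsequence converges to a solution for $c$. If $c>0$, the limiting parameters are those of $K_c$ by uniqueness. This proves continuity.
\end{proof}

It remains to adjust the fee to the prescribed frequency. We write $f(c)=f_{K_c}$.

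\begin{lemma}\label{lem:freq}
The function $f$ is continuous on $(0,c^*)$, and $\limsup_{c\downarrow0}f(c)=\infty$. In case (I), $f(c)\to0$ as $c\uparrow\bar c$.
\end{lemma}

\begin{proof}
Continuity follows from Propositions \ref{prop:renewal}(iii) and \ref{prop:fee}.

\emph{Small fees.} Along some sequence $c\downarrow0$, the solutions converge to a solution for $0$. By Lemma \ref{lem:strict}(i), $a_c,\alpha_c\to a$ and $\beta_c,b_c\to b$. Since $Y$ is not compound Poisson, it leaves $0$ immediately. By Blumenthal's law and reflection, we may assume that it enters $(0,\infty)$ immediately. Then $T^+(y)\to0$ a.s.\ as $y\downarrow0$. All cycle lengths are dominated by the exit time of $Y$ from $(-2R,2R)$.

If $a=b$, we get $\E_\rho\tau\to0$ at once. If $a<b$, we get $\E_{\beta_c}\tau\to0$ and $\Pp_{\beta_c}(Z_\tau\le a_c)\to0$. By the definition of $\rho$,
\[\E_\rho\tau\le\E_{\beta_c}\tau+\Pp_{\beta_c}(Z_\tau\le a_c)\,\frac{\E_{\alpha_c}\tau}{\Pp_{\alpha_c}(Z_\tau\ge b_c)}.\]
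The quotient is the mean time until the first sale, starting from $\alpha_c$. Choose $t$ with $\Pp(Y_t>2R)>0$. A sale occurs in every period of length $t$ over which $Y$ gains more than $2R$. So the quotient is at most $t/\Pp(Y_t>2R)$, and again $\E_\rho\tau\to0$.

\emph{Large fees.} If $\bar c=\infty$, use $cf(c)=r_{K_c}-\Lambda(c)\le V^M$. So let $\bar c<\infty$ and, by reflection, $m\le0$. Then $\Lambda(c)\downarrow0$ as $c\uparrow\bar c$.

We first show that $a_c\to-\infty$. Suppose that $a_c\ge y$ for a fixed $y$. The function $U$ of a solution for $c$ is nondecreasing and equals $\varphi_++\mathrm{const}$ on $(-\infty,y]$. By (S1), for $x\le y$,
\[\Lambda(c)\ge\E U(x+Y_1)-U(x)\ge\E\varphi_+\big((x+Y_1)\wedge y\big)-\varphi_+(x).\]
The right side does not depend on $c$. After division by $\varphi_+(x)$, its lower limit as $x\to-\infty$ is at least $\E e^{Y_1}-1>0$. So it is positive for some $x$, and $c$ cannot be arbitrarily close to $\bar c$.

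Now fix $\eta\in(0,\bar c/2)$. The function $G^+$ vanishes at $\pm\infty$, and the concentration function of $Y_t$ tends to $0$ as $t\to\infty$. Hence there is $t_0$ with
\[\omega(x):=\E\int_0^{t_0}G^+(x+Y_t)dt\le\eta t_0\quad\text{for all }x.\]
Also $\omega(x)\to0$ as $x\to-\infty$. Cutting time into blocks of length $t_0$ gives $\E_x\int_0^\tau G(Z_t)dt\le\omega(x)+\eta\E_x\tau$.

Let $c\ge\bar c/2$ be close to $\bar c$, and let $x\in\{\alpha_c,\beta_c\}$. If $x\le a_c/2$, then $\omega(x)\le\eta$. Otherwise, since $b_c-x\ge\bar c/2$,
\[\E_x\tau\ge\E\big(T^+(\bar c/2)\wedge T^-(|a_c|/2)\big).\]
The right side tends to $\E T^+(\bar c/2)$, which is infinite by Wald's identity and $m\le0$. So in this case $\omega(x)\le\eta\E_x\tau$. Proposition \ref{prop:renewal}(ii) now yields
\[\tfrac12\bar c\,f(c)\le\Lambda(c)+cf(c)=r_{K_c}\le\eta f(c)+2\eta .\]
As $\eta$ is arbitrarily small, $f(c)\to0$.
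\end{proof}

We arrive at the main result.

\begin{theorem}\label{thm:main}
Let $Y$ be an integrable L\'evy process that satisfies \eqref{eq:M} and is not compound Poisson, and let $\gamma\in[0,1)$. In case (I), let $h>0$ be arbitrary. In case (II), let $0<h\le h_0$, where $h_0>0$ depends on the market and on $\gamma$.

Then exactly one constant boundary strategy $K$ is optimal for \eqref{eq:value}. It does not depend on the initial state and satisfies $f_K=1/h$. For some $c>0$ and $\lambda=\Lambda(c)$,
\[V^o(h)=r_K=\lambda+\frac ch .\]
\end{theorem}

\begin{proof}
In case (II), put $h_0=1/f(c_0)$ for some $c_0\in(0,c^*)$. In both cases, Lemma \ref{lem:freq} and the intermediate value theorem give $c\in(0,c^*)$ with $f(c)=1/h$. By Theorem \ref{thm:ver}, for every initial state and every strategy $K'$ with $f_{K'}\le1/h$,
\[r_{K'}\le\lambda+cf_{K'}\le\lambda+c/h=r_{K_c}.\]
So $K_c$ is optimal. If a constant boundary strategy $K'$ is optimal as well, both inequalities are equalities. Then $K'$ attains \eqref{eq:Lambda}, and $K'=K_c$ by Proposition \ref{prop:fee}.
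\end{proof}

\begin{remark}
The case $\bar c<\infty$ already occurs without jumps. If $\nu=0$ and $m<0$, the expected gain of a cycle is at most $\E\sup_tY_t=\sigma^2/(2|m|)$. For larger fees, never trading beats every constant boundary strategy. So \cite[Lemma 3.5]{CW}, which is stated for all $c>0$, needs an upper bound on $c$ unless the Merton ratio is $1/2$. The last part of Lemma \ref{lem:freq} replaces the passage $c\to\infty$ in \cite[Lemma 3.7]{CW}. The main theorem of \cite{CW} is therefore true as stated.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Standard models}

Sums, mixtures and products of log-convex functions are log-convex. Hence the following densities, with constants that may depend on the sign, belong to case (I):
\begin{center}
\begin{tabular}{ll}
Model & $k_\pm(z)$\\\hline
Kou, hyperexponential & $\sum_iC_ie^{-q_iz}$\\
variance gamma, CGMY & $Ce^{-qz}z^{-1-y}$, \ $0\le y<2$\\
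stable & $Cz^{-1-y}$, \ $1<y<2$\\
normal inverse Gaussian & $Ce^{\pm sz}z^{-1}K_1(qz)$, \ $|s|<q$\\
Meixner & $Ce^{\pm sz}/(z\sinh qz)$, \ $|s|<q$
\end{tabular}
\end{center}
For the last two lines, note that the Bessel function $K_1$ and $1/\sinh$ are mixtures of exponentials. In the first line we assume that $\sigma$ or the drift is nonzero. Whenever \eqref{eq:M} holds, Theorem \ref{thm:main} applies to these models for all $h$ and $\gamma$. Merton's jump diffusion, and more generally every diffusion with finitely many Gaussian jump components, belongs to case (II) with $\nu_0=0$.

\subsection{A market without an optimal constant boundary strategy}

The restriction on $h$ in case (II) cannot be removed. Consequently, the regularity assumption in case (I) cannot simply be dropped.

\begin{proposition}
Let $\gamma=0$ and $h=3/2$. There is a symmetric L\'evy process with $\sigma>0$ and a smooth, compactly supported jump density for which no constant boundary strategy is optimal for \eqref{eq:value}. Its Merton ratio is $1/2$.
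\end{proposition}

\begin{proof}
\emph{A lattice market.} Let $Y^0$ be a simple symmetric random walk in continuous time, with jump rate $1$ and step size $d$. For a stopping time with $\E\tau<\infty$, the law of $Y^0_\tau/d$ is centered and has second moment $\E\tau$. It is therefore a mixture of $\delta_0$ and of the centered laws $\mu_{ik}$ on $\{i,-k\}$, $i,k\ge1$. The second moment of $\mu_{ik}$ is $ik$. Put
\[g_{ik}(\pi)=\int\log(1-\pi+\pi e^{dz})\,\mu_{ik}(\mathrm dz),\qquad\pi\in[0,1].\]
This function is strictly concave and vanishes at $0$ and $1$. Let $\pi_{ik}$ be its maximizer and $\bar g_{ik}$ its maximum. We have $\bar g_{ik}=\bar g_{ki}\le d\,ik/(i+k)$. As $d\to\infty$,
\[\pi_{ik}\to\frac k{i+k},\qquad\bar g_{ik}=d\,\frac{ik}{i+k}-\mathrm{ent}\Big(\frac k{i+k}\Big)+o(1),\]
where $\mathrm{ent}$ is the binary entropy.

Define $c$ and $\lambda$ by $c+\lambda=\bar g_{11}$ and $c+2\lambda=\bar g_{12}$. Then $c=d/3+O(1)$ and $\lambda=d/6+O(1)$. Consider the deficits $D_{ik}=c+\lambda ik-g_{ik}$. For large $d$ we have $c>0$, and the functions $D_{11},D_{12},D_{21}$ are nonnegative and have one zero each, at three distinct points. Moreover,
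\[\min D_{22}\to3\big(\log2-\mathrm{ent}(1/3)\big)>0 .\]
For all remaining pairs, $\frac13+\frac{ik}6-\frac{ik}{i+k}$ is positive, and it is at least $ik/42$ if $i+k\ge7$. So we can fix $d$ and $\delta>0$ such that, in addition,
\begin{equation}\label{eq:gap}
D_{ik}\ge\delta\,ik\quad\text{for }(i,k)\notin\{(1,1),(1,2),(2,1)\}.
\end{equation}
A cycle with initial fraction $\pi$ and length $\tau$ has the deficit
\[D=c+\lambda\E\tau-\E\log(1-\pi+\pi e^{Y^0_\tau})\ge0 ,\]
which is the corresponding mixture of $c$ and of the numbers $D_{ik}(\pi)$. Suppose that $D\to0$ along a sequence of cycles. Pass to a subsequence on which $\pi$ converges. By \eqref{eq:gap} and since the three zeros are distinct, the law of $Y^0_\tau/d$ converges to one of $\mu_{11},\mu_{12},\mu_{21}$, together with its second moment.

\emph{The perturbation.} Let $Y=Y^0+\varepsilon Y^1$ with small $\varepsilon>0$. Here $Y^1$ is a standard Brownian motion plus independent marks at the jump times of $Y^0$, and the marks have a smooth symmetric density supported in $[-1,1]$. Then $Y$ has the form stated in the proposition, and $Y^0$ is adapted to its natural filtration, which we use. Since $\varphi$ is $1$-Lipschitz, the expected gain of a cycle differs from that in the lattice market by at most $\varepsilon\E|Y^1_\tau|\le\varepsilon\sqrt{2\E\tau}$.

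Consider the strategy that alternates between two cycles. The first starts at $\pi_{11}$ and ends when the increment of $Y^0$ reaches $\pm d$. The second starts at $\pi_{12}$ and ends when this increment reaches $d$ or $-2d$. The frequency is $2/3$, so
\[V^o(3/2)\ge\lambda+2c/3-O(\varepsilon).\]

Suppose that constant boundary strategies are optimal along a sequence $\varepsilon\to0$. Let $T=\E_\rho\tau\ge3/2$, and let $\bar D$ be the $\rho$-average of the deficits of their two cycles. By Proposition \ref{prop:renewal}(ii) and Dynkin's formula, the growth rate is at most $\lambda+(c-\bar D)/T+O(\varepsilon)$. Hence $T\to3/2$ and $\bar D\to0$.

Along a subsequence, one of the two cycles has weight at least $1/2$, so its deficit tends to $0$. Note that $\varepsilon Y^1_\tau\to0$ in probability, and that the sign of $Y_\tau$ determines the exit side. So, along a further subsequence, the mean length of this cycle and its probability of being followed by the other cycle converge to one of the pairs
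\[(1,\tfrac12),\qquad(2,\tfrac13),\qquad(2,\tfrac23).\]
The weight of the other cycle is then at least $1/6-o(1)$, and the same argument applies to it. If $(t_1,q_1)$ and $(t_2,q_2)$ are the two limits, then
\[T\to\frac{t_1q_2+t_2q_1}{q_1+q_2}\in\Big\{1,\frac{10}7,\frac85,2\Big\}.\]
This contradicts $T\to3/2$. Hence every sufficiently small $\varepsilon$ gives the required market.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ChS} Chen, X. \& Simchi-Levi, D. (2009). A new approach for the stochastic cash balance problem with fixed costs. \emph{Probab. Engrg. Inform. Sci.}, 23, 545--562.

\bibitem{CS} Christensen, S. \& Sohr, T. (2019). A solution technique for L\'evy driven long term average impulse control problems. arXiv:1909.10182.

\bibitem{CW} Christensen, S. \& Wittlinger, M. (2012). Optimal relaxed portfolio strategies for growth rate maximization problems with transaction costs. arXiv:1209.0305.

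\bibitem{CoS} Colesanti, A. \& Salani, P. (2003). Quasi-concave envelope of a function and convexity of level sets of solutions to elliptic equations. \emph{Math. Nachr.}, 258, 3--15.

\bibitem{IS1} Irle, A. \& Sass, J. (2006). Good portfolio strategies under transaction costs: a renewal theoretic approach. In \emph{Stochastic Finance} (pp. 321--341). Springer.

\bibitem{IS2} Irle, A. \& Sass, J. (2006). Optimal portfolio policies under fixed and proportional transaction costs. \emph{Adv. in Appl. Probab.}, 38, 916--942.

\bibitem{JS} Jelito, D. \& Stettner, \L. (2026). Long-run risk-sensitive portfolio optimisation with proportional transaction costs and log L\'evy asset prices. arXiv:2608.18676.

\bibitem{K} Kelly, J. L. (1956). A new interpretation of information rate. \emph{Bell System Tech. J.}, 35, 917--926.

\bibitem{Ko} Kochend\"orfer, A. (2012). \emph{Maximizing the Asymptotic Growth Rate under Fixed and Proportional Transaction Costs in a Financial Market with Jumps}. Dissertation, TU Kaiserslautern.

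\bibitem{Kor} Korevaar, N. J. (1983). Convex solutions to nonlinear elliptic and parabolic boundary value problems. \emph{Indiana Univ. Math. J.}, 32, 603--614.

\bibitem{KRS} Kyprianou, A. E., Rivero, V. \& Song, R. (2010). Convexity and smoothness of scale functions and de Finetti's control problem. \emph{J. Theoret. Probab.}, 23, 547--564.

\bibitem{LR} Lakner, P. \& Reed, J. (2022). Optimal cash management using impulse control. arXiv:2206.04107.

\bibitem{L} Loeffen, R. L. (2008). On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative L\'evy processes. \emph{Ann. Appl. Probab.}, 18, 1669--1680.

\bibitem{M} Merton, R. C. (1969). Lifetime portfolio selection under uncertainty: the continuous-time case. \emph{Rev. Econom. Statist.}, 51, 247--257.

\bibitem{MP} Morton, A. J. \& Pliska, S. R. (1995). Optimal portfolio management with fixed transaction costs. \emph{Math. Finance}, 5, 337--356.

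\bibitem{N} Neave, E. H. (1970). The stochastic cash balance problem with fixed costs for increases and decreases. \emph{Management Sci.}, 16, 472--490.

\bibitem{R} Rogers, L. C. G. (2001). The relaxed investor and parameter uncertainty. \emph{Finance Stoch.}, 5, 131--154.

\bibitem{Sa} Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

\bibitem{Sc} Scarf, H. (1960). The optimality of $(S,s)$ policies in the dynamic inventory problem. In \emph{Mathematical Methods in the Social Sciences} (pp. 196--202). Stanford University Press.

\bibitem{T} Tamura, T. (2006). Maximizing the growth rate of a portfolio with fixed and proportional transaction costs. \emph{Appl. Math. Optim.}, 54, 95--116.

\bibitem{Y} Yamazaki, K. (2014). Cash management and control band policies for spectrally one-sided L\'evy processes. arXiv:1410.7490.

\end{thebibliography}

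\end{document}
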